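\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\bbU{\mathbb U}\def\bbV{\mathbb V}
\def\cT{\mathcal T}\def\cD{\mathcal D}\def\cH{\mathcal H}\def\cK{\mathcal K}
\def\cA{\mathcal A}\def\cQ{\mathcal Q}\def\cS{\mathcal S}
\def\sZ{\mathsf Z}\def\tO{\widetilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\err}{err}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator*{\minimize}{minimize}

\begin{document}
\title{Spherical Principal Component Analysis in the Spiked Model:\\ Global Optimality by Negative Proximal Steps}
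\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spherical PCA approximates a data matrix by the product of an orthonormal factor and a factor made of unit vectors. The alternating method proposed for it is known to converge to a critical point, at a rate that depends on an unknown exponent. We show that reversing the sign of its proximal terms yields the global optimum in a Gaussian spiked model. We assume that the rank $r\ge3$ is fixed, the dimension is proportional to the sample size $n$, the components are isotropic, and the noise level is a known, sufficiently small constant. With probability tending to one, the modified iteration with a spectral start reaches the global minimizer to accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ steps. In the same regime the natural convex relaxation is not tight, and all nonnegative proximal weights give a local rate no better than $1-n^{-1/(5r)}$. We also compute the limiting subspace error of the minimizer, which is strictly smaller than that of PCA.
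\end{abstract}

\section{Introduction}
Documents and many other high-dimensional objects are compared by angle. It is then natural to ask a dimension reduction method to return points on a sphere, where angle and Euclidean distance carry the same information. Principal Component Analysis (PCA) does not do so.

Let $X=[x_1\cdots x_n]\in\R^{m\times n}$ be the data. Let $\bbU$ be the set of $m\times r$ matrices with orthonormal columns, and $\bbV$ the set of $n\times r$ matrices whose rows $v_j$ are unit vectors. Liu, Li, Wang and Tang \cite{LLWT} introduced spherical PCA:
\begin{equation}\label{eq:spca}
\minimize_{U\in\bbU,\,V\in\bbV}\ \|X-UV^\top\|_F^2=\|X\|_F^2+n-2\tr(U^\top XV).
\end{equation}
Two related formulations will be used.
\begin{itemize}
\item Eliminating $V$ leaves the maximization of $\sum_j|U^\top x_j|$, where $|\cdot|$ is the Euclidean norm. This problem also appears in robust PCA \cite{NH}. It admits a constant-factor approximation \cite{NRV} and is NP-hard already for $r=1$ \cite{MT,BRS}.
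\item Relaxing $UU^\top$ to the convex hull of the rank-$r$ projections gives the convex program
\begin{equation}\label{eq:relax}
\max\Big\{\sum_j(x_j^\top\Sigma x_j)^{1/2}:\ 0\preceq\Sigma\preceq I,\ \tr\Sigma=r\Big\}.
\end{equation}
\end{itemize}
The analysis in \cite{LLWT} shows that a proximal alternating method converges to a critical point of \eqref{eq:spca}. It leaves open whether an efficient method finds the global minimizer, how fast it can do so, and whether that minimizer is provably better than PCA. We answer these questions for an isotropic Gaussian spiked model with $r\ge3$ and small constant noise.

\section{Motivation}
Fix $r\ge3$ and $\alpha>0$, let $m=\lfloor\alpha n\rfloor$, and suppose that
\begin{equation}\label{eq:model}
X=U_\star V_\star^\top+\sigma Z .
\end{equation}
Here $U_\star\in\bbU$ is deterministic, the rows $v_j^\star$ of $V_\star$ are i.i.d.\ unit vectors with $\E v^\star v^{\star\top}=I/r$, and $Z$ is an independent standard Gaussian matrix. Then \eqref{eq:spca} is the joint maximum likelihood problem for the two factors. One example is $v^\star$ uniform on the sphere. Another is $v^\star$ uniform on $\{e_1,\dots,e_r\}$, which gives $r$ equally likely clusters in orthogonal directions. We keep $\sigma$ constant as $n\to\infty$. In the cluster example a positive fraction of the points is then misclassified even if $U_\star$ is known.

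For related problems with one unit-norm or orthogonality constraint per sample, exact global optimality has been proved by showing that a convex relaxation is tight \cite{BBS,ZB,Ling}. These results need a signal-to-noise ratio per sample that grows at least logarithmically. At constant ratio, Celentano, Fan and Mei \cite{CFM} proved convergence of message passing to a minimizer of an entropy-regularized objective that is locally strongly convex. Neither route is open here. We will see that \eqref{eq:relax} is not tight, and that the smallest nontrivial Hessian eigenvalue at the minimizer tends to zero. We know of no published guarantee of exact global optimality for \eqref{eq:spca} in this regime.

The following heuristic suggests a remedy. Each sample pulls the fitted subspace toward itself, so at the optimum $U^\top x_j=H_j+bv_j$. Here $b>0$ is a constant and $H_j$ is nearly the projection of $x_j$ on the subspace fitted without $x_j$. The curvature that resists a rotation of $v_j$ is about $|H_j|$, and some $|H_j|$ are tiny. If we subtract $bv_j$ before normalizing, sample $j$ takes a step inversely proportional to this curvature. Errors are then amplified in mean square by a multiple of $\E|H_j|^{-2}$, which is finite exactly when $r\ge3$.

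\begin{remark}
The subtracted term is the Onsager correction of approximate message passing \cite{Bolt,RF}. The role of three components and the vanishing Hessian gap were predicted for vector spin glasses in \cite{SY,FNPR}. Our proof uses Gaussian conditioning \cite{Bolt} in the non-asymptotic form of Li and Wei \cite{LW}, and leave-one-out sequences as in \cite{ZB}. The use of the Kac--Rice formula to transfer statements from a conditioned model to a message passing fixed point appears in \cite{Huang}. The difficulties here are that normalization is discontinuous and that the Hessian has no uniform gap.
\end{remark}

\section{Formulation And Algorithm}
\subsection{Objective Function with Negative Proximal Term}
Write $\av{a_j}=\frac1n\sum_ja_j$ and $\|W\|_n=\|W\|_F/\sqrt n$ for $W\in\R^{n\times r}$. The spectral norm is $\|\cdot\|$. Let $\polar(R)=R(R^\top R)^{-1/2}$ and $\phi(h)=h/|h|$, with $\phi(0)=0$. The map $\phi$ acts on matrices row by row.

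Divide the objective by $n$. Minimize it over $U^+$ with the penalty $\tr((U^+-U)P(U^+-U)^\top)$, where $P$ is symmetric, and then over $V^+$ with the penalty $\beta\|V^+-V\|_n^2$. Both objectives are affine on the feasible sets, so for weights of either sign the solution is
\begin{equation}\label{eq:prox}
U^+=\polar(XV/n+UP),\qquad V^+=\phi(X^\top U^++\beta V).
\end{equation}
We call the weights \emph{nonnegative} if $\beta\ge0$ and $P\succeq0$, where $P$ may depend smoothly on $V$. This includes exact alternating minimization. It also includes the algorithm of \cite{LLWT}, which has $P=(\mu_1I/2-V^\top V)/n$ and $\beta=\mu_2/2-1$, with parameters $\mu_1,\mu_2>2n$ in its convergence theorem.

We use $P=-cI$ and $\beta=-b$. With $g\sim N(0,I_r)$ and $h_\circ=\rho e_1+\sigma g$, define
\begin{equation}\label{eq:par}
\begin{gathered}
\omega=\E\, e_1^\top\phi(h_\circ),\qquad \rho=\frac{\omega}{\sqrt{\omega^2+r\alpha\sigma^2}},\qquad \chi=\frac{r-1}r\,\E|h_\circ|^{-1},\\
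\tau=\frac{\omega}{r\rho},\qquad b=\frac{\alpha\sigma^2}\tau,\qquad c=\sigma^2\chi,\qquad\lambda=\tau+c .
\end{gathered}
\end{equation}
For small $\sigma$, the quantity $\omega$ is close to $1$ and has bounded derivative in $\rho\in[3/4,1]$. The equation for $\rho$ is then a contraction on this interval, and we take its unique solution.

\subsection{Proposed Algorithm}
\begin{center}\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1} (Alternating minimization with negative proximal weights)\\
\textbf{Input:} data $X$, rank $r$, noise level $\sigma$.\\
\textbf{Initialization:} obtain $U(0)$ by $\lceil2\log n\rceil$ steps $U\leftarrow\polar(XX^\top U)$ from a uniformly random $U\in\bbU$. Set $V(0)=\phi(X^\top U(0))$.\\
\textbf{for} $k=0,1,\dots$
\[U(k+1)=\polar\big(XV(k)/n-c\,U(k)\big),\qquad V(k+1)=\phi\big(X^\top U(k+1)-b\,V(k)\big).\]
\end{minipage}}\end{center}

\begin{theorem}[Main result]\label{thm:main}
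For every $r\ge3$ and $\alpha>0$ there is $\sigma_0>0$ with the following property. For each fixed $\sigma\in(0,\sigma_0)$, under the model \eqref{eq:model}, with probability $1-o(1)$:
\begin{itemize}
\item[(P1):] Problem \eqref{eq:spca} has a unique minimizer $(\hat U,\hat V)$ up to a common orthogonal transformation, and Algorithm 1 satisfies
\begin{equation}\label{eq:rate}
\|U(k)V(k)^\top-\hat U\hat V^\top\|_F\le n^2\,3^{-k}\qquad\text{for all }k\ge0 .
\end{equation}
\item[(P2):] For all nonnegative weights, the Jacobian of \eqref{eq:prox} at $(\hat U,\hat V)$ has an eigenvalue in $(1-n^{-1/(5r)},1)$.
\item[(P3):] The value of \eqref{eq:relax} is strictly larger than $\max_{U\in\bbU}\sum_j|U^\top x_j|$.
\item[(P4):] $\|U_\star^\top\hat U\|_F^2/r=\rho^2+o(1)$, and $\rho^2$ is strictly larger than the corresponding limit for PCA.
\end{itemize}
\end{theorem}
For fixed $r$, accuracy $\varepsilon$ therefore costs $O(mn\log(n/\varepsilon))$ operations. We prove (P1) in Section \ref{sec:conv} and the other parts in Section \ref{sec:comp}.

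\section{Convergence Analysis}\label{sec:conv}
The letter $K$ denotes constants that depend only on $r$ and $\alpha$. We take $\sigma$ small in terms of them, and then $n$ large. In particular $b$, $c$, $1-\rho$, $1-\omega$ and $|\lambda-1/r|$ are at most $K\sigma^2$. In this section $O(\cdot)$ and $o(\cdot)$ may depend on $\sigma$, and $\tO(\cdot)$ also hides a power of $\log n$. An event holds \emph{w.o.p.} if it fails with probability $O(n^{-D})$ for every $D$.

We first show that one step is a contraction in a suitable metric. We then deduce convergence to a critical point with explicit properties. Finally we show that any critical point with these properties is the global minimizer.

\subsection{One Step of the Algorithm}
The iteration commutes with right multiplication by orthogonal matrices, so we may fix a basis after each step. A \emph{state} is a pair $s=(U,H)\in\bbU\times\R^{n\times r}$ for which $C=U_\star^\top U$ is symmetric positive definite. Define $\cT s=(U^+,H^+)$ by
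\begin{equation}\label{eq:T}
V=\phi(H),\quad R=XV/n-cU,\quad M=(R^\top R)^{-1/2},\quad U^+=RMO,\quad H^+=(X^\top RM-bV)O,
\end{equation}
where $O$ is the orthogonal matrix that makes $U_\star^\top U^+$ symmetric positive definite.

Consider a procedure that knows $U_\star$ and $V_\star$ and sees $Z$ only through $\tO(1)$ adaptive queries $Z^\top u$ and $Zw$. A step from $s$ queries the columns of $U$, $V$ and $U^+$. By Gram--Schmidt and padding, we may assume that the queries are two orthonormal families $u_1,\dots,u_N$ and $w_1,\dots,w_N$ in some interleaved order, with $N=\tO(1)$ deterministic.

\begin{lemma}[Gaussian representation, cf.\ \cite{Bolt,LW}]\label{lem:rep}
There are independent standard Gaussian vectors $g_i\in\R^n$ and $\gamma_i\in\R^m$, independent of $V_\star$, such that $\Phi=\sum_ig_iu_i^\top$ and $\Gamma=\sum_i\gamma_iw_i^\top$ satisfy
\[Zw_i=(\Gamma+\Phi^\top+E_1)w_i,\qquad Z^\top u_i=(\Phi+\Gamma^\top+E_2)u_i\qquad(i\le N).\]
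W.o.p., $\|E_1\|+\|E_2\|+\|U_\star^\top\Gamma\|=\tO(1)$, $\|\Phi\|\le2\sqrt n$ and $\|\Gamma^\top\Gamma/n-\alpha\sum_iw_iw_i^\top\|=\tO(n^{-1/2})$. If $u_i$ precedes all the $w$'s, then $Z^\top u_i=g_i$.
\end{lemma}
\begin{proof}
Given the past, the component of $Zw_k$ orthogonal to the earlier $u_i$ is standard Gaussian on that subspace. Complete it to $\gamma_k$ with an independent Gaussian vector in the span of the earlier $u_i$. Define $g_i$ symmetrically. Each vector is standard Gaussian given the past, which gives independence. If $u_i$ precedes $w_k$, then $u_i^\top Zw_k=g_i^\top w_k$. Hence
\[(Z-\Gamma-\Phi^\top)w_k=-\sum_{u_i\text{ before }w_k}(u_i^\top\gamma_k)u_i-\sum_{u_i\text{ after }w_k}(g_i^\top w_k)u_i .\]
Every coefficient is standard normal. This bounds $E_1$, and $E_2$ is symmetric. The other bounds are standard for Gaussian matrices with $N$ columns.
\end{proof}

Let $\xi_j\in\R^N$ collect the $j$th coordinates of $g_1,\dots,g_N$. For a queried state, let $\Omega\in\R^{N\times r}$ have rows $u_i^\top U$, so that $\Omega^\top\Omega=I$. Put $\theta=(C,\Omega)$ and decompose the rows of $H$ as
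\[H_j=h_j+f_j,\qquad h_j=h_j(\theta)=C^\top v_j^\star+\sigma\Omega^\top\xi_j .\]
In matrix form, $f=H-(V_\star U_\star^\top+\sigma\Phi)U$. Define
\[\err(s)=\|C-\rho I\|+\|f\|_n,\qquad \cD(s,s')=\|U-U'\|_F+n^{0.37}\big(\|C-C'\|+\|f-f'\|_n\big).\]
Let $\Theta$ be the set of all $\theta$ with $\|C-I\|\le1/4$ and with the singular values of $\Omega$ in $[1/2,1]$. Since $\|U-U_\star\|^2=2\|I-C\|$, the segment between the parameters of two states with small error lies in $\Theta$. For $\theta\in\Theta$ the density of $h_j$ on the ball of radius $1/2$ is at most $K\sigma^{-r}e^{-1/(32\sigma^2)}\le K$. Thus
\begin{equation}\label{eq:ball}
\mathbb P(|h_j(\theta)|\le u)\le Ku^3\qquad(u>0).
\end{equation}

Let $\kappa=n^{-1/5}$ and $|h|_\kappa=\max(|h|,\kappa)$. Let $\varphi$ be any entry of $\phi$ or $\phi\phi^\top$. Multiply it by a smooth radial cutoff that vanishes for $|h|\le\kappa/2$ and equals $1$ for $|h|\ge\kappa$. The product $\varphi_\kappa$ satisfies $|D^i\varphi_\kappa(h)|\le K|h|_\kappa^{-i}$ for $i\le2$. The mean value theorem for short increments and boundedness for long ones give
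\begin{equation}\label{eq:lip}
\begin{gathered}
|\varphi(h+e)-\varphi(h)|\le K|e|/|h|,\qquad|\varphi_\kappa(h+e)-\varphi_\kappa(h)|\le K|e|/|h|_\kappa,\\
|D\varphi_\kappa(h+e)-D\varphi_\kappa(h)|\le K|e|/|h|_\kappa^{2}+K|e|^2/\kappa^3 .
\end{gathered}
\end{equation}
A \emph{multiplier} $\pi_j$ is $1$, a fixed coordinate of $v^\star_j$, or $a^\top\xi_j$ for a unit vector $a$.

\begin{lemma}[Averages]\label{lem:av}
W.o.p., $\max_j|\xi_j|=\tO(1)$, and uniformly over $\theta\in\Theta$ and all multipliers:
\begin{itemize}
\item[(a)] $\av{\pi_j\varphi_\kappa(h_j)}$, its gradient in $\theta$, $\av{D\varphi_\kappa(h_j)}$, and $\av{(u-|h_j|)_+}$ for $0\le u\le\log n$ are within $\tO(n^{-1/2})$ of their expectations.
\item[(b)] $\av{|h_j|_\kappa^{-5/2}}\le K$, $\av{\pi_j^2|h_j|_\kappa^{-2}}\le K$ and $\av{|h_j|_\kappa^{-4}}\le K/\kappa$. Hence at most $Kn^{2/5}$ indices have $|h_j|\le2\kappa$.
\item[(c)] If $\|f\|_n=\tO(n^{-1/2})$, then $\zeta_j=|D\varphi_\kappa(h_j+f_j)-D\varphi_\kappa(h_j)|$ satisfies $\av{\zeta_j}=\tO(n^{-2/5})$ and $\av{\zeta_j^2}=\tO(n^{-1/5})$.
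\end{itemize}
\end{lemma}
\begin{proof}
Truncate to $|\xi_j|=\tO(1)$, which changes expectations negligibly. The summands are then $n^K$-Lipschitz in $\tO(1)$ parameters. For summands of size $\tO(B)$ and variance $\tO(v)$, Bernstein's inequality and a net give the uniform deviation $\tO(\sqrt{v/n}+B/n)$. By \eqref{eq:ball} we can take $(v,B)=(1,\kappa^{-1})$ in (a). In (b) we take $(\kappa^{-2},\kappa^{-5/2})$ for the first two averages and $(\kappa^{-5},\kappa^{-4})$ for the third. Their expectations are bounded by \eqref{eq:ball} and H\"older's inequality. For (c), \eqref{eq:lip} and (b) give $\av{\zeta_j}\le K\|f\|_n\kappa^{-1/2}+K\|f\|_n^2\kappa^{-3}$, and also $\zeta_j\le K/\kappa$.
\end{proof}

Call a state \emph{spread} if $\#\{j:|H_j|\le u\}\le n^{1.03}u^3$ for all $u>0$. The $i$th smallest $|H_j|$ is then at least $(i/n^{1.03})^{1/3}$. So $\min_j|H_j|\ge n^{-0.344}$, and for every set $J$ of size $\tO(n^{2/5})$,
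\begin{equation}\label{eq:few}
\frac1n\sum_{j\in J}|H_j|^{-q}=\tO(n^{-0.6+0.21q}),\qquad q\in\{1,2,5/2\}.
\end{equation}

\begin{proposition}[One-step contraction]\label{prop:step}
There is $L=\tO(1)$, $L\ge2$, such that w.o.p.\ the following holds for all states from which the procedure takes a step. Call $s$ \emph{accurate} if $\err(s)\le Ln^{-1/2}$.
\begin{itemize}
\item[(i)] If $\err(s)\le1/K$, then $\err(\cT s)\le\frac14\err(s)+\frac14Ln^{-1/2}$.
\item[(ii)] If $s,s'$ are accurate and $s$ is spread, then $\cD(\cT s,\cT s')\le\frac14\cD(s,s')$.
\item[(iii)] Suppose that one row of $V'$ is replaced by zero in the step from $s'$. Then (i) still holds for $s'$, and (ii) holds with an added term $Kn^{-1/2}$.
\end{itemize}
\end{proposition}
\begin{proof}
\textbf{A summary of the state.} Put
\[\Psi(s)=(A,Q,F)=\big(V_\star^\top V/n,\ V^\top V/n,\ \Phi^\top V/n-\sigma\chi U\big),\qquad\Psi_\star=(\omega I/r,\ I/r,\ 0).\]
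Apart from the term $\sigma\chi U$, the summary is described by the averages $\av{\pi_j\varphi(H_j)}$. Replacing $H_j$ by $h_j$ and averages by expectations gives
\[\bar\Psi(U)=\big(\E v^\star\phi(h)^\top,\ \E\phi(h)\phi(h)^\top,\ U(\E g\phi(h)^\top-\sigma\chi I)\big),\qquad h=Cv^\star+\sigma g.\]
The three expectations are $K$-Lipschitz in $C$ by \eqref{eq:ball} and \eqref{eq:lip}. At $C=\rho I$, and given $v^\star$, each is a fixed combination of $I$ and $v^\star v^{\star\top}$. By isotropy each is therefore scalar. The traces are $\omega$, $1$ and, by Gaussian integration by parts, $\sigma r\chi$. So $\bar\Psi=\Psi_\star$ when $C=\rho I$.

Apply \eqref{eq:lip} to the indices with $|h_j|>\kappa$, and count the others. With Cauchy--Schwarz and Lemma \ref{lem:av}(b), this gives $\av{|\pi_j||\varphi(H_j)-\varphi_\kappa(h_j)|}\le K\|f\|_n+\tO(n^{-3/5})$. Lemma \ref{lem:av}(a) and \eqref{eq:ball} then yield
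\begin{equation}\label{eq:abs}
\|\Psi(s)-\Psi_\star\|\le K\err(s)+\tO(n^{-1/2}).
\end{equation}

\textbf{Two summaries.} Let $s,s'$ be as in (ii). Put $\delta_1=\|U-U'\|_F$, $\delta_2=\|C-C'\|+\|f-f'\|_n$ and $e_j=h_j'-h_j$, so that $|e_j|=\tO(\delta_1)$. Let $J$ be the set of indices with $\min(|h_j|,|h_j'|)\le2\kappa$ or $\max(|f_j|,|f_j'|)\ge\kappa$. It has size $\tO(n^{2/5})$. We compare $\av{\pi_j(\varphi(H_j')-\varphi(H_j))}$ with its population version in four replacements.
\begin{itemize}
\item Replace $\varphi$ by $\varphi_\kappa$. Only indices in $J$ are affected, each by at most $K|\pi_j|(|e_j|+|f'_j-f_j|)/|H_j|$. By \eqref{eq:few} the cost is $\tO(n^{-0.39})\delta_1+o(1)\delta_2$.
\item Replace $H,H'$ by $h,h'$. Write both increments as integrals along segments. The integrands differ by at most $\zeta_j(|e_j|+|f_j'-f_j|)+K|f_j'-f_j|/|h_j|_\kappa$, with $\zeta_j$ and $h_j$ taken at the intermediate point. By Lemma \ref{lem:av}(b,c) the cost is $\tO(n^{-2/5})\delta_1+K\delta_2$.
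\item Replace the average by its expectation. The gradient bound in Lemma \ref{lem:av}(a) gives the cost $\tO(n^{-1/2})\delta_1$.
\item Replace $\varphi_\kappa$ by $\varphi$. Apply \eqref{eq:lip} at whichever of $h,h'$ has length at most $\kappa$. By \eqref{eq:ball} the cost is $\tO(\kappa^2)\delta_1$.
\end{itemize}
By accuracy, $\|\bar\Psi(U)-\bar\Psi(U')\|\le K\delta_2+\tO(n^{-1/2})\delta_1$. Also $|H_j|\ge|h_j|_\kappa/2$ outside $J$, so Lemma \ref{lem:av}(b) and \eqref{eq:few} give $\av{|e_j|^2/|H_j|^2}\le K\delta_1^2$. We obtain
\begin{equation}\label{eq:diff}
\|\Psi(s)-\Psi(s')\|\le K\delta_2+\tO(n^{-0.39})\delta_1,\qquad\|V-V'\|_n\le K\delta_1+Kn^{0.344}\delta_2 .
\end{equation}

\textbf{The next state.} By Lemma \ref{lem:rep}, $R=U_\star A+\sigma F+\sigma(\Gamma+E_1)V/n$. Put $S=U_\star^\top R$, $W=R^\top R-S^\top S$ and $F_\perp=(I-U_\star U_\star^\top)F$. Then
\begin{gather*}
S=A+\sigma U_\star^\top F+\epsilon,\qquad W=\sigma^2\big(\alpha Q+F_\perp^\top F_\perp+F_\perp^\top\Gamma V/n+V^\top\Gamma^\top F_\perp/n\big)+\epsilon,\\
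C^+=(I+S^{-\top}WS^{-1})^{-1/2},\qquad f^+=\big[V(\alpha\sigma^2M-bI)+\sigma^2\Gamma^\top FM+\epsilon M\big]O .
\end{gather*}
Each $\epsilon$ is a polynomial map of $(A,F,V)$ whose size and Lipschitz constant are $\tO(n^{-1/2})$ on bounded sets. Here $n\times r$ matrices are measured by $\|\cdot\|_n$. When $\err(s)\le1/K$, the matrix $S$ is close to $I/r$ and $\|W\|\le K\sigma^2$, so $M$ and $O$ are $K$-Lipschitz functions of $(S,W)$. If $\Psi=\Psi_\star$ and the $\epsilon$'s are dropped, \eqref{eq:par} gives $M=I/\tau$, $O=I$, $C^+=\rho I$ and $f^+=0$. Hence
\[\err(\cT s)\le K\sigma^2\|\Psi(s)-\Psi_\star\|+\tO(n^{-1/2}).\]
With \eqref{eq:abs} this proves (i) and fixes $L$.

For accurate states, $F$ and $\alpha\sigma^2M-bI$ are $\tO(n^{-1/2})$. The same formulas therefore give
\[\delta_2^+\le K\sigma^2\|\Psi(s)-\Psi(s')\|+\tO(n^{-1/2})\|V-V'\|_n,\qquad\delta_1^+\le K\|\Psi(s)-\Psi(s')\|+K\sigma\|V-V'\|_n .\]
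Insert \eqref{eq:diff}. Since $0.344<0.37<0.39$, we get $\cD(\cT s,\cT s')\le(K\sigma+o(1))\cD(s,s')$, which is (ii). Finally, zeroing a row changes the summary by $\tO(1/n)$ and $V'$ by at most $n^{-1/2}$. The same bounds then give (iii).
\end{proof}

\subsection{Convergence to a Regular Critical Point}
For $U\in\bbU$ with all $U^\top x_j\ne0$, let $U_\perp$ be an orthonormal basis of the complement of its range. Put
\[d_j=|U^\top x_j|,\quad v_j=U^\top x_j/d_j,\quad\ell_j=d_j-b,\quad\Pi_j=I-v_jv_j^\top,\quad\Lambda=\av{d_jv_jv_j^\top}.\]
Let $X_\perp=U_\perp^\top X$ have columns $z_j\in\R^p$, where $p=m-r$. In the chart $B\mapsto U(I-B^\top B)^{1/2}+U_\perp B$ of the Grassmannian, the function $\av{|U^\top x_j|}$ has gradient $X_\perp V/n$ and Hessian $-\cH$, where
\[\langle B,\cH B\rangle=\tr(B\Lambda B^\top)-\av{|\Pi_jB^\top z_j|^2/d_j}.\]
So $U$ is critical when $X_\perp V=0$.

\begin{definition}
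For a sufficiently large constant $K_0=K_0(r,\alpha)$, we call $U$ \emph{regular} if:
\begin{itemize}
\item[(R1)] $\min_j\ell_j\ge4n^{-0.35}$, $\av{\ell_j^{-5/2}}\le K_0$ and $\av{d_j^2}\le K_0$;
\item[(R2)] $\|\Lambda-\lambda I\|\le n^{-0.37}$ and $\|\av{\Pi_j/\ell_j}-\chi I\|\le n^{-0.37}$;
\item[(R3)] $\av{v_jv_j^\top}\succeq I/(2r)$ and $\|U_\perp^\top U_\star\|\le K_0\sigma$;
\item[(R4)] $|\av{(u-\ell_j)_+}-\E(u-|h_\circ|)_+|\le n^{-0.37}$ for $0\le u\le\log n$.
\end{itemize}
\end{definition}
These conditions do not depend on the basis of the range of $U$, and they involve $X$ only through $U^\top X$.

\begin{theorem}[Sequence convergence]\label{thm:seq}
In the setting of Theorem \ref{thm:main}, with probability $1-o(1)$ there is a regular critical point $\hat U$ such that \eqref{eq:rate} holds with $\hat V=\phi(X^\top\hat U)$, and $\|U_\star^\top\hat U-\rho I\|=\tO(n^{-1/2})$.
\end{theorem}
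\begin{proof}
Fix a deterministic $U_0\in\bbU$ with $U_\star^\top U_0=\rho I$. Define the reference sequence $s_k=\cT^k(U_0,X^\top U_0)$, and let $k_1=\lceil\log^4n\rceil$. We compare it with $O(n)$ other sequences, one at a time, for at most $2k_1$ steps. Each comparison has its own representation, in which the columns of $U_0$ are queried first. A union bound makes Proposition \ref{prop:step} valid in all of them. In each one $\err(s_0)=0$, so $\err(s_k)\le Ln^{-1/2}/3$. Being spread does not depend on the representation. With $\dist(s,s')=\|U-U'\|_F+\|H-H'\|_n$, we have
\begin{equation}\label{eq:metrics}
\dist/K\le\cD\le Kn^{0.37}\dist,\qquad\max_j|H_j-H_j'|\le n^{0.13}\,\cD .
\end{equation}

\textbf{Showing that $s_k$ is spread.} Let $s_k^{(j)}$ start from $s_0$, with row $j$ of $V$ set to zero at every step. If a step is undefined, leave $U$ unchanged. Then $U_k^{(j)}$ is independent of $x_j$, and $y_{kj}=U_k^{(j)\top}x_j$ is conditionally Gaussian with covariance $\sigma^2I$. So $\mathbb P(|y_{kj}|\le u)=O(u^3)$. Apply Markov's inequality for all $k\le2k_1$ and all dyadic $u\in[1/n,1]$. With probability $1-\tO(n^{-0.03})$,
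\[\#\{j:|y_{kj}|\le u\}\le n^{1.03}u^3/8\qquad(u>0,\ k\le2k_1).\]
In particular $|y_{kj}|\ge n^{-0.344}$. Suppose that $s_0,\dots,s_{k-1}$ are spread. Proposition \ref{prop:step}(iii) shows that the steps are defined and that $\cD(s_k,s_k^{(j)})\le Kn^{-1/2}$. Row $j$ of $H_k^{(j)}$ is $y_{kj}$. By \eqref{eq:metrics}, row $j$ of $H_k$ is within $Kn^{-0.37}\le|y_{kj}|/2$ of it. Thus $s_k$ is spread, and by induction this holds for all $k\le2k_1$.

\textbf{Showing convergence up to time $k_1$.} Proposition \ref{prop:step}(ii) now gives $\dist(s_k,s_{k+1})\le K4^{-k}$.

With probability $1-o(1)$ we have $\|Z\|\le K\sqrt n$, the $r$th eigenvalue of $XX^\top/n$ is at least $1/(2r)$, and the next is at most $K\sigma^2$. Moreover, the largest angle between the random start and the top eigenspace has tangent at most $n$. The power steps reduce this to $1/n$. By Wedin's theorem the top eigenspace is within $K\sigma$ of the range of $U_\star$. So the state $a_0$ obtained by rotating $(U(0),X^\top U(0))$ has $\err(a_0)\le K\sigma$. The states $a_k=\cT^ka_0$ are the iterates of Algorithm 1 up to rotation. By (i) they are accurate once $4^{-k}\le n^{-1/2}$. By (ii),
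\[\dist(a_k,s_k)\le K\sqrt n\,4^{-k}\qquad(k\le k_1).\]

\textbf{Showing convergence for all time.} Near $s_{k_1}$ use the coordinates $((I-U_\star U_\star^\top)U,H)$, with norm $\|\cdot\|_F+\|\cdot\|_n$. This norm is equivalent to $\dist$. Within distance $n^{-2}$ of $s_{k_1}$ all $|H_j|\ge1/n$, so the first two derivatives of $\cT$ are at most $n^K$. Let $q=\lceil7\log n\rceil$, and let $\mathcal B$ be the closed ball of radius $\delta=e^{-\log^3n}$ around $s_{k_1}$. The first $q$ iterates of $\mathcal B$ stay in the smooth region. So the first two derivatives of $\cT^q$ on $\mathcal B$ are at most $n^{Kq}$, which is $e^{O(\log^2n)}$.

Perturb $s_{k_1}$ by $\delta$ in each of the at most $Kn$ coordinate directions. The perturbed states are accurate. By (ii) and \eqref{eq:metrics}, after $q$ steps each perturbation has size at most $Kn^{0.37}4^{-q}\delta$. Taylor's formula gives, on all of $\mathcal B$,
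\[\|D\cT^q\|\le Kn^{1.37}4^{-q}+n^{Kq}\delta\le3^{-q}.\]
The center moves by at most $K4^{-k_1}\ll\delta$. So $\cT^q$ has a unique fixed point $\hat s=(\hat U,\hat H)$ in $\mathcal B$, within $K4^{-k_1}$ of $s_{k_1}$. The point $\cT\hat s$ also lies in $\mathcal B$ and is fixed by $\cT^q$. Hence $\cT\hat s=\hat s$.

Since $a_{k_1}\in\mathcal B$, for $k>k_1$ we get $\dist(a_k,\hat s)\le n^{Kq}3^{-(k-k_1)}4^{-k_1}\le3^{-k}$. Thus $\dist(a_k,\hat s)\le K\sqrt n\,3^{-k}$ for every $k$. Put $\hat V=\phi(\hat H)$. By \eqref{eq:lip} and $\min_j|\hat H_j|\ge n^{-0.345}$, this implies \eqref{eq:rate}.

\textbf{Showing that $\hat U$ is critical and regular.} At $\hat s$, equation \eqref{eq:T} reads $R=\hat UO^\top M^{-1}$ and $X^\top\hat U=\hat H+b\hat VO$. Computing $\hat V^\top X^\top\hat U/n$ in two ways gives
\[(M^{-1}-bQ)\,O=\hat V^\top\hat H/n-cI .\]
The right side is symmetric, $M^{-1}-bQ=(\tau-b/r)I+o(1)$, and $O=I+o(1)$. So both $M^{-1}-bQ$ and the right side are positive definite. Uniqueness of the polar decomposition forces $O=I$. Therefore $\hat U^\top x_j=\hat H_j+b\hat v_j$ and $X\hat V/n=\hat U(M^{-1}+cI)$. This says that $\hat V=\phi(X^\top\hat U)$, $\ell_j=|\hat H_j|$, $\hat U$ is critical, and $\Lambda=\lambda I+\tO(n^{-1/2})$.

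The remaining conditions may be checked at $s_{k_1}$, whose distance from $\hat s$ is smaller than any power of $n$. This state is accurate and spread. Outside $\tO(n^{2/5})$ indices we have $|H_j|\ge|h_j|_\kappa/2$. So (R1) follows from Lemma \ref{lem:av}(b), \eqref{eq:few} and $\|X\|\le K\sqrt n$. For (R2), note that $\Pi_j/\ell_j=D\phi(H_j)$. Replace its average successively by $\av{D\phi_\kappa(H_j)}$, $\av{D\phi_\kappa(h_j)}$, $\E D\phi_\kappa(h)$ and $\E D\phi(h)=\sigma^{-1}\E g\phi(h)^\top=\chi I+\tO(n^{-1/2})$. By \eqref{eq:few}, Lemma \ref{lem:av} and \eqref{eq:ball}, the total error is $\tO(n^{-0.39})$. Finally, (R3) follows from \eqref{eq:abs} and $C=\rho I+\tO(n^{-1/2})$, and (R4) follows from accuracy and Lemma \ref{lem:av}(a).
\end{proof}

\subsection{Global Optimality}
We first study a model in which the $z_j$ are independent. Fix $(v_j,\ell_j)$ satisfying (R1) and (R2). Let $z_j=\sigma(g_j+\mu_j)\in\R^p$, where the $g_j$ are independent standard Gaussian vectors and the $\mu_j$ are deterministic with $|\mu_j|\le K$. Define $\sZ w=n^{-1/2}\sum_jz_jw_j^\top$ for $w\in\R^{n\times r}$. Let $\sZ_J$ be its restriction to the rows in $J$.

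Our \emph{scales} are the numbers $\eta=2^{-i}\eta_1$, from $\eta_1=1/(8r)$ down to $\eta_0\in[n^{-0.35},2n^{-0.35})$. Put $K_1=\max(1024K_0,4\eta_1^{-5/2})$ and
\[n_\eta=\lceil K_1n\eta^{5/2}\rceil,\qquad\ell_j^\eta=\max(\ell_j-\eta,\eta),\qquad\cH_\eta=(\lambda-\eta)I-\sum_j\sZ_j\frac{\Pi_j}{b+\ell_j^\eta}\sZ_j^\top .\]
Let $\cH_\eta^J$ omit the terms with $j\in J$. Let $G_\eta,G_\eta^J$ be the inverses, and put $S_J=\sZ_J^\top G_\eta^J\sZ_J$. Woodbury's identity reads
\begin{equation}\label{eq:wood}
\sZ_J^\top G_\eta\sZ_J=S_J+S_JN_JS_J .
\end{equation}
Here $N_J$ is the inverse of $\diag(b+\ell_j^\eta)-\Pi S_J\Pi$ on the range of $\Pi=\bigoplus_{j\in J}\Pi_j$, and is zero on its kernel. For $V'\in\bbV$ and $\Delta=V'-V$, let $\eta(\Delta)$ be the smallest scale with $\|\Delta\|_n^2\le K_1\eta^{5/2}$.

\begin{lemma}[Growth at all scales]\label{lem:growth}
With probability $1-o(1)$, uniformly in the fixed data, $\|\sZ\|\le K\sigma$ and:
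\begin{itemize}
\item[(a)] At every scale, $\cH_\eta\succeq\eta I$, $\|G_\eta\|_F^2\le Kn$, and $\|S_J-bI\|\le K\sigma^2\eta$ whenever $|J|\le2n_\eta$.
\item[(b)] For all $B\in\R^{p\times r}$ and $V'\in\bbV$,
\[\cQ(B,\Delta):=\lambda\|B\|_F^2+\av{d_j|\Delta_j|^2}-2\av{z_j^\top B\Delta_j}\ \ge\ \tfrac12\eta(\Delta)\big(\|B\|_F^2+\|\Delta\|_n^2\big).\]
\end{itemize}
\end{lemma}
\begin{proof}
The norm bound is standard. For an operator $G$ on $\R^{p\times r}$, let $\bar G$ be $\sigma^2/n$ times the sum of its $p$ diagonal $r\times r$ blocks. For a unit $w\in\R^{J\times r}$, the vector $\sqrt n\,\sZ_Jw/\sigma$ is Gaussian and independent of $\cH_\eta^J$. Its covariance is $I\otimes w^\top w$ and its mean has squared norm at most $K|J|$. There are at most $e^{Kn\eta^2}$ pairs of a set $J$ with $|J|\le2n_\eta$ and a point $w$ in a $1/4$-net. The Hanson--Wright inequality and a union bound give, w.o.p., for all scales and all such $J$ with $\cH_\eta^J$ invertible,
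\begin{equation}\label{eq:hw}
\|S_J-I\otimes\bar G_\eta^J\|\le K\sigma^2\big(\eta\|G_\eta^J\|_F/\sqrt n+\eta^2\|G_\eta^J\|\big).
\end{equation}
The rest of the proof is deterministic.

\textbf{Showing (a).} We descend through the scales, proving also that $\|\bar G_\eta-bI\|\le K\sigma^2\eta$. At each scale we first establish
\begin{equation}\label{eq:prior}
\cH_\eta\succeq\eta I,\qquad\|G_\eta\|_F^2\le Kn,\qquad\bar G_\eta\preceq(b+\eta/4)I .
\end{equation}
At $\eta_1$ this follows from $\|\sZ\|\le K\sigma$. For $\eta<\eta_1$, let $J=\{j:\ell_j<4\eta\}$. By (R1), $|J|\le n_\eta$. Outside $J$ we have $\ell_j^\eta\ge\ell_j^{2\eta}$, so
\[\cH_\eta-\eta I\succeq\cH_{2\eta}^J-\sZ_J\sZ_J^\top/(b+\eta)\succeq0 .\]
The last inequality holds because $S_J\preceq(b+\eta)I$ at scale $2\eta$. Further, $G_\eta^J\preceq G_{2\eta}$, and $G_\eta-G_\eta^J$ is positive semidefinite of rank at most $r|J|$. By interlacing and by taking traces,
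\[\|G_\eta\|_F^2\le\|G_{2\eta}\|_F^2+r|J|\eta^{-2}\le\|G_{2\eta}\|_F^2+Kn\eta^{1/2},\qquad\bar G_\eta\preceq\bar G_{2\eta}+K\sigma^2\eta I .\]
The increments $\eta^{1/2}$ are summable. This proves \eqref{eq:prior} with a constant independent of the scale.

Now let $|J|\le2n_\eta$ be arbitrary. Then $0\prec G_\eta^J\preceq G_\eta$ and $\|\bar G_\eta-\bar G_\eta^J\|\le\sigma^2r|J|/(n\eta)$. So \eqref{eq:hw} gives
\begin{equation}\label{eq:SJ}
\|S_J-I\otimes\bar G_\eta\|\le K\sigma^2\eta .
\end{equation}
In particular $S_j\preceq(b+\eta/2)I$. Hence $\|N_j\|\le2/\ell_j^\eta$ and $\|N_j-\Pi_j/\ell_j^\eta\|\le2\|S_j-bI\|/(\ell_j^\eta)^2$. Sum the diagonal blocks of $\cH_\eta G_\eta=I$ and use \eqref{eq:wood} for singletons. This gives
\[(\lambda-\eta)\bar G_\eta-\sigma^2\av{N_jS_j}=\sigma^2(p/n)I .\]
Let $u=\|\bar G_\eta-bI\|$. We have $\ell_j^\eta\ge\ell_j/2$ and $|1/\ell_j^\eta-1/\ell_j|\le2\eta/\ell_j^2$. So (R1) and (R2) give $\|\av{N_jS_j}-b\chi I\|\le K(u+\eta)$. Subtract the identity $\lambda b-\sigma^2\chi b=\alpha\sigma^2$. We get $u\le K\sigma^2(u+\eta)$, and thus $u\le K\sigma^2\eta$. This constant depends on earlier scales only through \eqref{eq:prior}, so it does not grow. Together with \eqref{eq:SJ}, this closes the induction.

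\textbf{Showing (b).} Let $\eta=\eta(\Delta)$. Write $\Delta_j=t_j-\nu_jv_j$, where $t_j\perp v_j$ and $\nu_j=|\Delta_j|^2/2$. Replace $\lambda$ by $\lambda-\eta$ and $d_j$ by $b+\ell_j^\eta$ in $\cQ$, and minimize the resulting quadratic over the $t_j$ and then over $B$. Keeping the differences, we obtain
\begin{equation}\label{eq:split}
\cQ\ge\eta\|B\|_F^2+\av{(\ell_j-\ell_j^\eta)|\Delta_j|^2}-\tfrac1n\nu^\top(Y-bI)\nu,\qquad Y_{ij}=v_i^\top\sZ_i^\top G_\eta\sZ_jv_j .
\end{equation}
Since $\Pi_jv_j=0$ and $\|N_J\|\le2/\eta$, part (a) and \eqref{eq:wood} show that, for $|J|\le2n_\eta$,
\[\|(Y-bI)_{JJ}\|\le\|S_J-bI\|+2\|S_J-bI\|^2/\eta\le K\sigma^2\eta.\]
As in \cite{CRT}, sort $\nu$ in decreasing order and cut it into blocks of size $n_\eta\ge n\|\Delta\|_n^2$. The Euclidean norms of the blocks sum to at most $\|\nu\|_2+\|\nu\|_1/\sqrt{n_\eta}\le2\sqrt n\|\Delta\|_n$. Summing over pairs of blocks bounds the last term of \eqref{eq:split} in absolute value by $K\sigma^2\eta\|\Delta\|_n^2$.

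The middle term is at least $\eta\|\Delta\|_n^2-8\eta\,\#\{j:\ell_j<2\eta\}/n$. If $\eta=\eta_0$, the count is zero. Otherwise it is at most $K_0n(2\eta)^{5/2}\le n\|\Delta\|_n^2/32$, by the minimality of $\eta$. So the middle term is at least $\frac34\eta\|\Delta\|_n^2$, and (b) follows.
\end{proof}

At a critical point the $z_j$ are not independent. The Kac--Rice formula says that their law is Gaussian, reweighted by $|\det\cH|$. We will not need to evaluate this determinant. It is enough that it concentrates, and that at most one subspace can be the unique global optimizer.

\begin{theorem}[Global optimality]\label{thm:glob}
In the setting of Theorem \ref{thm:main}, with probability $1-o(1)$ every regular critical point $U$ has $\cH\succ0$ and satisfies:
\begin{itemize}
\item[(G1):] $(U,V)$ is the unique minimizer of \eqref{eq:spca} up to a common orthogonal transformation.
\item[(G2):] $\lambda_{\min}(\cH)\le n^{-1/(4r)}\log n$.
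\item[(G3):] $\lambda_{\max}\av{z_jz_j^\top/d_j}\ge\lambda+c/r$.
\end{itemize}
\end{theorem}
\begin{proof}
Call a regular critical point \emph{good} if (G1)--(G3) hold, and \emph{bad} otherwise. Condition on $V_\star$. Fix $U$ and a regular value of $U^\top X$. Let $P_V$ be the projection on the column space of $V$. Given also $X_\perp V=0$, we can write
\[X_\perp=(U_\perp^\top U_\star V_\star^\top+\sigma\Xi)(I-P_V)=\tfrac12(Z_++Z_-),\qquad Z_\pm=X_\perp\pm\sigma\Xi P_V,\]
with $\Xi$ standard Gaussian. By (R3), each of $Z_\pm$ has the form required in Lemma \ref{lem:growth}. Let $\cS$ be the set of $\Xi$ for which the conclusions of the lemma hold for both. It has probability $1-o(1)$.

\textbf{Showing (G1) near $\cS$.} Suppose that $\Xi$ is within Frobenius distance $\sqrt n\,\eta_0/4$ of $\cS$. Since $\cQ$ is affine in the $z_j$, we have $\|X_\perp\|\le K\sigma\sqrt n$ and
\begin{equation}\label{eq:Q}
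\cQ(B,\Delta)\ge\tfrac14\eta(\Delta)(\|B\|_F^2+\|\Delta\|_n^2).
\end{equation}
After a common orthogonal transformation, any feasible $(U',V')$ has $U'=UC'+U_\perp B$ with $C'=(I-B^\top B)^{1/2}$. Using $X_\perp V=0$, its objective minus that of $(U,V)$, divided by $n$, equals
\begin{equation}\label{eq:gap}
\tr(B\Lambda B^\top)+\av{d_j|v_j'-C'v_j|^2}-2\av{z_j^\top B\Delta_j}.
\end{equation}
Suppose that \eqref{eq:gap} is nonpositive. Its last term is at most $K\sigma$ in absolute value, and $\|I-C'\|\le\|B\|_F^2$. So $\|B\|_F^2+\av{d_j|\Delta_j|^2}\le K\sigma$. By Cauchy--Schwarz and (R1), $\|\Delta\|_n^2\le K\sqrt\sigma$. On the other hand, \eqref{eq:gap} is at least
\[\cQ(B,\Delta)-(n^{-0.37}+K\|\Delta\|_n)\|B\|_F^2 .\]
We have $\eta(\Delta)\ge\max(\eta_0,\|\Delta\|_n^{4/5}/K)$. For small $\sigma$ the subtracted coefficient is therefore at most $\eta(\Delta)/8$. Now \eqref{eq:Q} forces $B=0$ and $\Delta=0$.

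\textbf{Showing (G2) near $\cS$.} Put $a=n^{-1/(4r)}$. The density of $h_\circ$ is positive at the origin, so $\E(a-|h_\circ|)_+$ is of order $a^{r+1}\ge n^{-1/3}$. By (R4) there is a set $J$ of $2r^2+1$ indices with $\ell_j\le a$. For $Z_+$ at scale $\eta_0$ we have $S_J=bI+o(1)$ and $N_J\succeq\Pi/(2a)$ on $\cS$. By \eqref{eq:wood}, $\cH_{\eta_0}$ has at least $2r^2+1$ eigenvalues of size $O(a)$. For $\Xi$ within $\sqrt n\,\eta_0/4$ of that point of $\cS$, the operator $\cH$ differs from $\cH_{\eta_0}$ by one term of rank at most $2r^2$ and one of norm $O(\eta_0)$. Hence $\lambda_{\min}(\cH)\le O(a)$.

\textbf{Showing (G3) near $\cS$.} By (R4), the empirical law of $d_j$ tends to the law of $b+|h_\circ|$, whose support is $[b,\infty)$. Perturbations of bounded rank do not affect limiting spectra. So the spectral distribution of $\av{z_jz_j^\top/d_j}$ converges to a generalized Marchenko--Pastur law $\mu$ \cite{SB}. By \cite[Theorem 4.1]{SC}, for any $x$ to the right of the support of $\mu$, the number $u=\alpha\sigma^2\int(x-t)^{-1}d\mu(t)$ lies outside $[b,\infty)$ and satisfies
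\[x=\alpha\sigma^2/u+\sigma^2\,\E(b+|h_\circ|-u)^{-1}.\]
On $(0,b)$ the right side has derivative at most $-\alpha\sigma^2/b^2+K\sigma^2<0$. Thus $x\ge\tau+\sigma^2\E|h_\circ|^{-1}=\lambda+c/(r-1)$. After removing a set of probability $o(1)$ from $\cS$, the largest eigenvalue is at least $\lambda+c/(r-1)-o(1)$ on $\cS$. This is uniform, because the argument applies along every sequence of regular data. Moving $\Xi$ by $\sqrt n\,\eta_0/4$ changes the eigenvalue by $O(\eta_0)$.

We conclude that $U$ is good whenever $\Xi$ is within distance $\sqrt n\,\eta_0/4$ of $\cS$.

\textbf{Concentration of the determinant.} Let $\mathsf D=\bigoplus_jd_j^{-1/2}\Pi_j$ and
\[\cK(\Xi)=\begin{pmatrix}I\otimes\Lambda&\sZ\mathsf D\\ \mathsf D\sZ^\top&I\end{pmatrix},\]
with $\sZ$ built from $X_\perp$. Then $\det\cK=\det\cH$, and $\cK$ is affine in $\Xi$. The operator $\cH$ is concave in the matrix of the $z_j$, and $\cH(Z_\pm)\succeq\cH_{\eta_0}(Z_\pm)$ by (R1) and (R2). So on $\cS$ we have $\cH\succeq\frac12\cH_{\eta_0}(Z_+)$. Block inversion and Lemma \ref{lem:growth}(a) give $\cK\succ0$, $\|\cK^{-1}\|=O(1/\eta_0)$ and $\|\cK^{-1}\|_F=O(\sqrt n)$ there.

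Let $\Xi'\in\cS$, let $\Xi$ be arbitrary, and put $t=\|\Xi-\Xi'\|_F$. Then $\mathcal E=\cK(\Xi)-\cK(\Xi')$ has $\|\mathcal E\|_F=O(t/\sqrt n)$. Apply $|1+x|\le e^{x+x^2/2}$ to the eigenvalues of $\cK(\Xi')^{-1/2}\mathcal E\cK(\Xi')^{-1/2}$. This gives
\begin{equation}\label{eq:det}
|\det\cK(\Xi)|\le\det\cK(\Xi')\,\exp\big(O(t)+O(n^{-0.3})t^2\big).
\end{equation}
Let $m_0>0$ be a median of $\det\cK$ conditional on $\cS$. The subsets $\cS_-$ and $\cS_+$ of $\cS$ where $\det\cK\le m_0$ and $\det\cK\ge m_0$ each have probability at least $1/4$. By Gaussian concentration, the distance $t$ from $\Xi$ to $\cS_-$ satisfies $\mathbb P(t>u)\le4e^{-u^2/4}$. If $U$ is bad, then $t\ge n^{0.15}/4$. Integrating \eqref{eq:det}, and using that $U$ is good on $\cS_+$,
\begin{equation}\label{eq:ratio}
\E_\Xi\big[|\det\cH|\,\mathbf 1_{\rm bad}\big]\le m_0e^{-n^{1/4}}\le4e^{-n^{1/4}}\,\E_\Xi\big[|\det\cH|\,\mathbf 1_{\rm good}\big].
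\end{equation}

\textbf{Counting.} Restrict to pairs of a subspace and a matrix $X$ for which all $d_j>0$ and $V$ has rank $r$. This open set contains all regular pairs. On it the gradient $X_\perp V/n$ is smooth and is a submersion in $X_\perp$. By Sard's theorem its zeros are almost surely nondegenerate. Given $U^\top X$, the gradient has a Gaussian density, whose value at zero we call $p_0$. For every nonnegative measurable weight $w$, the coarea formula gives the Kac--Rice identity (see \cite[Chapter 6]{AW})
\[\E\sum_{U\text{ critical}}w(U,X)=\int\E_{U^\top X}\Big[p_0\,\E_\Xi\big[|\det\cH|\,w\big]\Big]\,dU .\]
Both the sum and the integral are over the Grassmannian. Apply it with $w=\mathbf 1_{\rm bad}$ and with $w=\mathbf 1_{\rm good}$. By \eqref{eq:ratio}, the expected number of bad subspaces is at most $4e^{-n^{1/4}}$ times the expected number of good ones. By (G1) there is at most one good subspace. So with probability $1-o(1)$ there is no bad one. A good subspace is a nondegenerate maximizer of $\av{|U^\top x_j|}$, so $\cH\succ0$.
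\end{proof}

Theorems \ref{thm:seq} and \ref{thm:glob} together prove (P1).

\section{Comparison With Other Methods}\label{sec:comp}
We now prove (P2)--(P4), on the event that both theorems hold.

\subsection{Nonnegative Proximal Weights}
At $(\hat U,\hat V)$, half the Hessian of the objective divided by $n$ is the following form on tangent vectors $(E,t)$:
\[\cA(E,t)=\tr(E\Lambda E^\top)+\av{d_j|t_j|^2}-\tfrac2n\tr(E^\top Xt).\]
Denote its blocks by $\cA_{ij}$. The common rotations form a subspace of its kernel, of dimension $q=r(r-1)/2$. Modulo these, $E=\hat U_\perp B$, and minimizing over $t$ gives $\langle B,\cH B\rangle$. So $\cA\succeq0$, and its kernel has dimension exactly $q$. Moreover, $\cA\le2r\lambda_{\min}(\cH)\,\cA_{11}$ on some subspace of dimension $q+1$.

For nonnegative weights, \eqref{eq:prox} is smooth near $(\hat U,\hat V)$ and fixes it. Differentiating the two optimality conditions gives
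\[\cA_{11}E^++\cA_{12}t+\mathcal P(E^+-E)=0,\qquad\cA_{21}E^++\cA_{22}t^++\beta(t^+-t)=0,\]
where $\mathcal P\succeq0$ is the compression of $E\mapsto EP$ to the tangent space. Rescale $t$ by $\sqrt\vartheta$. We find that $\vartheta\in(0,1)$ is an eigenvalue of the Jacobian exactly when the symmetric operator
\[\cA_\vartheta=\sqrt\vartheta\,\cA-(\sqrt\vartheta-\vartheta)\diag(\cA_{11},\cA_{22})-(1-\vartheta)\diag(\mathcal P,\beta I)\]
is singular. Its $(q+1)$st smallest eigenvalue is positive at $\vartheta=1$. By (G2) it is negative at $\vartheta=1-n^{-1/(5r)}$. So it vanishes in between, which proves (P2).

\subsection{The Convex Relaxation}
By (G3) there is a unit vector $w\perp\hat U$ with $\av{(w^\top x_j)^2/d_j}\ge\lambda+c/r$. Let $u$ be the first column of $\hat U$. The matrix $\Sigma_t=\hat U\hat U^\top+t(ww^\top-uu^\top)$ is feasible for \eqref{eq:relax} when $0\le t\le1$. At $t=0$ the objective equals the unrelaxed optimum. Its derivative there is at least $\frac n2(\lambda+c/r-\Lambda_{11})$, which is positive by (R2). This proves (P3).

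\subsection{Ordinary PCA}
Theorem \ref{thm:seq} gives $\|U_\star^\top\hat U\|_F^2/r=\rho^2+o(1)$. A Taylor expansion gives $\omega=1-(r-1)\sigma^2/2+O(\sigma^4)$ as $\sigma\to0$. Hence
\[\rho^{-2}=1+r\alpha\sigma^2/\omega^2=1+r\alpha\sigma^2+r(r-1)\alpha\sigma^4+O(\sigma^6).\]
Since $V_\star^\top V_\star/n\to I/r$, the model has $r$ spikes of limiting strength $s=1/(r\sigma^2)$. For $s^2>\alpha$, the mean squared cosine between the PCA subspace and the range of $U_\star$ converges to $\rho_{\rm PCA}^2=(s^2-\alpha)/(s^2+\alpha s)$ \cite{BGN}. So
\[\rho_{\rm PCA}^{-2}=1+r\alpha\sigma^2+r^2\alpha\sigma^4+O(\sigma^6).\]
Thus $\rho>\rho_{\rm PCA}$ for small $\sigma$. This proves (P4) and completes the proof of Theorem \ref{thm:main}.

\section{Conclusion}
In the isotropic Gaussian spiked model with $r\ge3$ and known small constant noise, spherical PCA can be solved to global optimality in a logarithmic number of passes over the data. The method is proximal alternating minimization with two negative weights. In the same model, nonnegative weights have a local rate tending to one, the convex relaxation is not tight, and the minimizer estimates the subspace better than PCA.

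We have not determined the largest admissible $\sigma_0$. The proof uses $r\ge3$ through \eqref{eq:ball}, and it uses isotropy to make the two corrections scalar. Ranks one and two, anisotropic components and non-Gaussian noise are not covered.

\begin{thebibliography}{99}\small
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{BBS} A. S. Bandeira, N. Boumal and A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. \emph{Math. Program.} 163, 2017.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.
\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
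\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.
\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 2006.
\bibitem{CFM} M. Celentano, Z. Fan and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. \emph{Ann. Statist.} 51, 2023.
\bibitem{FNPR} S. Franz, F. Nicoletti, G. Parisi and F. Ricci-Tersenghi. Delocalization transition in low energy excitation modes of vector spin glasses. arXiv:2108.11306.
\bibitem{Huang} B. Huang. Capacity threshold for the Ising perceptron. \emph{FOCS}, 2024.
\bibitem{LW} G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
\bibitem{Ling} S. Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. arXiv:2012.00470.
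\bibitem{LLWT} K. Liu, Q. Li, H. Wang and G. Tang. Spherical principal component analysis. arXiv:1903.06877.
\bibitem{MT} M. McCoy and J. A. Tropp. Two proposals for robust PCA using semidefinite programming. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{NRV} A. Naor, O. Regev and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. arXiv:1210.7656.
\bibitem{NH} F. Nie and H. Huang. Non-greedy L21-norm maximization for principal component analysis. arXiv:1603.08293.
\bibitem{RF} S. Rangan and A. K. Fletcher. Iterative estimation of constrained rank-one matrices in noise. \emph{ISIT}, 2012.
\bibitem{SY} A. Sharma and A. P. Young. The de Almeida--Thouless line in vector spin glasses. arXiv:1003.5599.
\bibitem{SB} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
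\bibitem{SC} J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.
\bibitem{ZB} Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.
\end{thebibliography}
\end{document}
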